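# The smallest tensor basis for scalar-based models of spherical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant spherical tensor of order $\lambda$ that depends on $n$ vectors can be expanded, with scalar coefficients, over the maximal Clebsch–Gordan couplings of its inputs. For proper tensors this expansion has $\binom{n+\lambda-1}{\lambda}$ terms. We ask how many terms are needed if any continuous basis is allowed. For proper tensors with $\lambda\ge3$ and pseudotensors with $\lambda\ge2$, we prove that $3n+2\lambda-8$ terms suffice, also on collinear and planar configurations. For each such order this is the exact minimum for infinitely many $n$, and $3n-O(\log n)$ terms are always necessary. With five more terms, the basis can be taken explicit and polynomial. We also find the asymptotic minimum for the remaining positive orders, and show that a permutation-invariant basis has minimal size $\Theta(n+\lambda)$.

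## I. Introduction

Dipoles, polarizabilities and electron densities transform in a prescribed way when a structure is rotated or inverted. A simple way to build this into a model of a point cloud $x=(\boldsymbol r_1,\dots,\boldsymbol r_n)$ is to write

$$T(x)=\sum_{j=1}^m f_j(x)\,B_j(x),\tag{1}$$

where the $B_j$ are fixed equivariant tensors and the $f_j$ are learned invariant functions. The number $m$ counts the scalars that the model must predict.

Our starting point is the theorem of Domina, Bigi, Pegolo and Ceriotti [1], which extends the vector case of Villar *et al.* [2] and rests on classical invariant theory [3]. It states that Eq. (1) represents every proper spherical tensor of order $\lambda$ when the $B_j$ are the maximal couplings

$$\boldsymbol r_{i_1}\tilde\otimes\cdots\tilde\otimes\,\boldsymbol r_{i_\lambda},\qquad i_1\le\dots\le i_\lambda .\tag{2}$$

For pseudotensors, one factor is replaced by a cross product. Because these families are so large, Ref. [1] turns to a small but incomplete basis, the $\lambda$-MCoV model. The cost of complete bases is still regarded as an obstacle [4].

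Other complete constructions also grow quickly. These include the Cartesian expansions of Ref. [5], the classical tables of isotropic functions [6], and the minimal polynomial generators of Liu and Kileel [7]. Choosing a frame gives a basis whose size does not depend on $n$, as in Ref. [8], but frames cannot be chosen continuously [9]. Bounds linear in $n$ are known for a different task, the separation of configurations by invariants. They are due to Dym and Gortler [10] and to Maennel, Unke and Müller [11], and we borrow their dimension count, which goes back to phase retrieval [12]. Topological lower bounds on numbers of measurements also have precedents in that field [13].

Here we determine how small a continuous basis can be. Apart from three types of low order, the bound is

$$m=3n+2\lambda-8,$$

and for no order can it be lowered by one for all $n$. Section II states the results and outlines the arguments, Section III discusses their consequences, and the Appendices contain the proofs.

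## II. Methods

### A. Definitions

Throughout, $n\ge3$ and $\lambda\ge1$. We regard $x$ as a $3\times n$ matrix, with column space $S(x)$.

Let $V$ be the space of symmetric traceless tensors of rank $\lambda$ on $\mathbb R^3$, of dimension $2\lambda+1$. We view $v\in V$ both as a multilinear form and as the harmonic polynomial $v(q)=v(q,\dots,q)$. The group $O(3)$ acts in the usual way on proper tensors, called type $\lambda^+$, and with an extra factor $\det Q$ on pseudotensors, called type $\lambda^-$. A type is *even* or *odd* according to whether inversion acts as $+1$ or $-1$. We call $1^+,1^-,2^+$ the *low* types and all others *high*.

For a subspace $S\subset\mathbb R^3$, let $V_S$ consist of the tensors fixed by every $Q\in O(3)$ that fixes $S$ pointwise. An equivariant function satisfies $T(x)\in V_{S(x)}$.

We call continuous equivariant functions $B_1,\dots,B_m$ *complete* if their values span $V_{S(x)}$ at every $x$. This is equivalent to each of the following properties (Appendix A; see also Refs. [7, 14]):

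- Every equivariant $T$ has the form (1) with invariant $f_j$.
- Every continuous equivariant $T$ is a limit, uniformly on compact sets, of sums (1) with invariant polynomials $f_j$.

We write $N(n,\lambda^\pm)$ for the smallest size of a complete family. In this notation, Ref. [1] proves $N(n,\lambda^+)\le\binom{n+\lambda-1}{\lambda}$.

### B. Maximal coupling of linear combinations

The maximal coupling $q_1\tilde\otimes\cdots\tilde\otimes q_\lambda$ is the symmetric traceless part of the tensor product. Its inner product with $v\in V$ is $v(q_1,\dots,q_\lambda)$. We apply it to linear combinations $xw=\sum_iw_i\boldsymbol r_i$ of the inputs, and define

$$K_x(\omega)=\begin{cases}(xw)^{\tilde\otimes\lambda}, & \omega=w\in\mathbb R^n, &\text{type }\lambda^+,\\[2pt] (xw\times xw')\,\tilde\otimes\,(xw)^{\tilde\otimes(\lambda-1)}, & \omega=(w,w')\in\mathbb R^{2n}, &\text{type }\lambda^-.\end{cases}\tag{3}$$

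In the proper case this is, up to a constant, the solid harmonic of the single vector $xw$.

### C. Results

Our first result gives an explicit basis of linear size.

**Proposition 1.** *Let $m=3n+2\lambda-3$. For almost every choice of $\omega_1,\dots,\omega_m$, the polynomial tensors $B_j(x)=K_x(\omega_j)$ are complete. Moreover, there is a constant $c$, independent of $x$, such that any expansion over the (pseudo-)maximal couplings with invariant coefficient vector $f(x)$ can be rewritten over the $B_j$ with an invariant coefficient vector of norm at most $c|f(x)|$.*

The smaller basis therefore introduces no divergence near degenerate configurations. Ref. [1] shows that polynomial targets have polynomial coefficients over the maximal couplings, so they have locally bounded coefficients here.

Exactly polynomial coefficients cannot be kept in a smaller polynomial basis. A polynomial of type $\lambda^+$ has no terms of degree below $\lambda$, so the degree-$\lambda$ parts of the $B_j$ would have to span all the linearly independent tensors (2).

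The main result identifies the best possible size.

**Proposition 2.** *For every high type the following statements hold.*

*(a) For all $n\ge3$,*
$$N(n,\lambda^\pm)\le 3n+2\lambda-8 .$$

*(b) Equality holds for infinitely many $n$, including the values below. Here $R\ge\lambda+4$ is any power of two, and $k\ge1$.*

| Type | Equality holds for |
|---|---|
| even | $n=R+3$ |
| odd, with $\lambda\ge4$ | all $n\equiv3\pmod R$ |
| $3^+$ | $n=2^k+1$ |
| $2^-$ | $n=2^k+2$ |

*(c) For all $n\ge3$, $N(n,\lambda^\pm)\ge3n-C\log n$, where $C$ is an absolute constant. For odd types with $\lambda\ge4$, $N(n,\lambda^\pm)\ge3n$. In particular, $N(n,4^-)=3n$ for all $n\ge3$.*

We outline the proof. Up to $O(3)$, the configurations with $xx^T=1$ form a Grassmannian of dimension $3n-9$. Over it, $(3n-9)+(2\lambda+1)$ generic tensors span $V$. A general configuration has five more shape parameters, which explains the five extra terms in Proposition 1. To remove them, we transport the basis along paths that first flatten a configuration onto a plane and then onto a line (Appendix B).

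Conversely, a complete family embeds a vector bundle of rank $2\lambda+1$ over the Grassmannian into a trivial bundle of rank $m$. For the listed values of $n$, the complementary bundle has a nonzero Stiefel–Whitney class in degree $3n-9$ (Appendix D). The logarithmic bound uses a finer Euler class (Appendix E).

The low types need fewer terms.

**Proposition 3.** *We have $N(n,1^+)=n$, and*

$$2n-C\log n\le N(n,1^-)\le2n-3,\qquad 2n-C\log n\le N(n,2^+)\le2n .$$

*The upper bounds are given by explicit polynomial families. If $n=2^k+1$, then $N(n,1^-)=2n-3$ and $N(n,2^+)\ge2n-1$.*

**Corollary 4.** *As $n\to\infty$, the ratio $N/n$ tends to $1$ for vectors, to $2$ for the types $1^-$ and $2^+$, and to $3$ for every high type.*

### D. An example

For three vectors, Proposition 2 gives a complete family of exactly $2\lambda+1$ tensors. The three-vector formulas of Ref. [1] have the same size, but assume that the vectors are ordered so that the first two are independent whenever possible. For proper tensors, a polynomial family that needs no such assumption is

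$$B_\mu(x)=\int_{S^2}Y_{\lambda\mu}(w)\,(xw)^{\tilde\otimes\lambda}\,dw,\qquad |\mu|\le\lambda .\tag{4}$$

To see this, suppose that $v$ is orthogonal to all $B_\mu(x)$. The homogeneous polynomial $v(xw)$ then has no harmonic component of degree $\lambda$, so it is divisible by $|w|^2$.

If $x$ is singular, this polynomial is constant along one direction, and must therefore vanish. If $x$ is invertible, then $v=gh$, where $g$ is a positive definite quadratic form and $\deg h<\lambda$. A classical argument gives $0=\int_{S^2}vh=\int_{S^2}gh^2$, so $v=0$. In both cases $v(xw)\equiv0$, and $v\perp V_{S(x)}$ by Lemma 6 below.

### E. Permutational invariance

For identical atoms, one may ask that $T$, the $f_j$ and the $B_j$ all be permutation invariant. Completeness then means spanning the tensors fixed by the point group of $x$. Let $N_{\rm sym}$ be the corresponding minimum.

For $I=(i_1,i_2,i_3)\in\{1,\dots,n\}^3$, let $x_I$ be the matrix with columns $\boldsymbol r_{i_1},\boldsymbol r_{i_2},\boldsymbol r_{i_3}$. In the spirit of frame averaging [9, 15], define

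$$B(x;\theta)=\sum_I\frac{K_{x_I}(\omega)}{1+(\tau-h_I)^2},\qquad h_I=\prod_{l=1}^n\big(\eta+|\boldsymbol r_l-x_I\xi|^2\big).\tag{5}$$

The parameters are $\theta=(\tau,\eta,\xi,\omega)$, with $\tau,\eta\in\mathbb R$, $\xi\in\mathbb R^3$, and $\omega$ as in Eq. (3) for three vectors. This tensor is smooth, equivariant and permutation invariant.

**Proposition 5.** *Let $m=3n+2\lambda-2$. For every type and almost every $\theta_1,\dots,\theta_m$, the tensors $B(x;\theta_j)$ form a complete permutation-invariant family. Conversely,*

$$N_{\rm sym}\ge\max\Big\{2\lambda+1,\ \ 3\lfloor n/2\rfloor-3,\ \ \tfrac94n-C\log n\Big\},$$

*even if completeness is required only on configurations of distinct points.*

## III. Discussion

The size of a complete basis is additive in the number of atoms and the angular order. For $n=30$ and type $4^+$, the $40\,920$ maximal couplings can be replaced by $95$ solid harmonics, or by $90$ continuous tensors.

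The growth with $n$ is unavoidable. In particular, the $\lambda$-MCoV model uses at most $4\lambda+2$ permutation-invariant tensors for each atomic environment. Once $3\lfloor n/2\rfloor>4\lambda+5$, no continuous permutation-invariant family of that size is complete for $n$ identical neighbors, whatever its weights or body order.

Our lower bounds concern bases that serve all targets, and do not apply to a basis fitted to a single target. We have not estimated the constant $c$ of Proposition 1 or tested the bases numerically. The exact value of $N$ for general $n$ remains open, as does the growth rate of $N_{\rm sym}$, which lies between $9/4$ and $3$.

## Appendix A: Completeness and generic families

### A.1 Equivalent forms of completeness

Let $G$ be $O(3)$ or $O(3)\times S_n$, and let $V^{G_x}$ be the subspace fixed by the stabilizer of $x$. Regard a family as a linear map $B(x):\mathbb R^m\to V$.

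Suppose that its image is always $V^{G_x}$. The pseudoinverse then gives invariant coefficients $f=B^+T$. If $T$ is continuous, the constant coefficients $f(x_0)$ approximate $T$ within $\varepsilon$ on an invariant neighborhood of $x_0$. On a compact invariant set, an invariant partition of unity joins these constants into continuous coefficients. Polynomial approximation and averaging over $G$ then make them invariant polynomials.

Conversely, let $v\in V^{G_x}$. The map $gx\mapsto gv$ extends to a continuous equivariant function, by Tietze's theorem and averaging. Either property in Section II A therefore puts $v$ in the image of $B(x)$.

### A.2 Two lemmas

Write $p_{x,v}(\omega)=\langle v,K_x(\omega)\rangle$. These polynomials in $\omega$ lie in a fixed finite-dimensional space, and $p_{Qx,Qv}=p_{x,v}$.

The first lemma is a form of the spanning theorem of Ref. [1]. We include a direct proof.

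**Lemma 6.** *As $\omega$ varies, the tensors $K_x(\omega)$ span $V_{S(x)}$.*

*Proof.* Put $S=S(x)$. The tensors lie in $V_S$ by equivariance. Let $v\in V_S$ be orthogonal to all of them. In the proper case this says that $v$ vanishes on $S$. In the pseudo case it says that $(q\times q')\cdot\nabla v(q)=0$ for all $q,q'\in S$.

- If $S=\mathbb R^3$, then $v$ is zero or radial. A radial homogeneous harmonic polynomial of positive degree is zero.
- If $S$ is the plane $z=0$, then $v$ is even in $z$ in the proper case and odd in $z$ in the pseudo case. In both cases $v$ and $\partial_zv$ vanish on $S$, and Laplace's equation gives $v=0$.
- If $S$ is a line, then $V_S=0$ in the pseudo case. In the proper case $V_S$ is spanned by the zonal harmonic, which does not vanish on $S$.
- If $S=0$, then $V_S=0$. ∎

The second lemma is the dimension count of Refs. [10, 12]. We use the standard properties of semialgebraic dimension [16].

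**Lemma 7.** *Let $\Sigma$ be semialgebraic with $\dim\Sigma<m$. Let $F:\Sigma\times\mathbb R^k\to\mathbb R$ be semialgebraic, with each $F(\sigma,\cdot)$ real analytic and not identically zero. For almost every $(\omega_1,\dots,\omega_m)$, no $\sigma$ satisfies $F(\sigma,\omega_j)=0$ for all $j$.*

*Proof.* For fixed $\sigma$, the solutions form a set of dimension at most $m(k-1)$. Their union over $\sigma$ is semialgebraic, of dimension at most $\dim\Sigma+m(k-1)<mk$. ∎

In particular, consider a semialgebraic cone of polynomials of dimension at most $m$, and take $\Sigma$ to be its unit sphere. No nonzero element of the cone vanishes at $m$ generic points.

### A.3 Proof of Proposition 1

By rotating and rescaling, every $p_{x,v}$ can be obtained from an upper triangular $x$ of norm one. The cone of all $p_{x,v}$, and hence its closure, has dimension at most $(3n-4)+(2\lambda+1)=m$. By Lemma 7 and compactness, generic $\omega_j$ satisfy

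$$\|p_{x,v}\|\le c_1\,|B(x)^Tv|\qquad\text{for all }x,v .$$

Completeness follows from Lemma 6.

Let $\mathsf M(x)$ be the matrix whose columns are the (pseudo-)maximal couplings. Each entry of $\mathsf M(x)^Tv$ is a fixed linear functional of $p_{x,v}$. In the proper case this follows by polarization. In the pseudo case, put $P(q,q')=v(q\times q',q,\dots,q)$ and let $\partial_b$ denote differentiation in $q$ along $b$. Then

$$\partial_bP(q,b')-\partial_{b'}P(q,b)=(\lambda+1)\,v(b\times b',q,\dots,q),$$

because $v$ is traceless and $(b\times b')\otimes q+(b'\times q)\otimes b+(q\times b)\otimes b'$ is a multiple of the identity. Polarizing in $q$ gives the claim.

Hence $|\mathsf M^Tv|\le c|B^Tv|$ for all $x$ and $v$. If $T=\mathsf Mf$, then $f'=B^+T$ equals $B^Tv$ for some $v$, and

$$|f'|^2=\langle v,T\rangle\le|\mathsf M^Tv|\,|f|\le c\,|f'|\,|f| .\qquad∎$$

## Appendix B: The optimal upper bound

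**Proof of Proposition 2(a).** Let $m=3n+2\lambda-8$. For $k=1,2,3$, let $\mathcal X_k$ be the set of configurations whose $k$ largest singular values equal one.

*Flattening paths.* For $k=1,2$, let $\mathcal T_k$ be the compact set of triples $(y,P,t)$ in which $y\in\mathcal X_{k+1}$, $t\in[0,1]$, and $P\subset\mathbb R^3$ is a $k$-dimensional subspace on which $yy^T$ is the identity. Let $x_t$ be obtained from $y$ by multiplying the components orthogonal to $P$ by $t$.

By the singular value decomposition, $(y,P,t)\mapsto x_t$ maps $\mathcal T_k$ onto $\mathcal X_k$, and $t$ is the $(k+1)$-th singular value of $x_t$. For $0<t<1$, the matrix $x_t$ determines the triple. Also $S(x_0)=P$, while $S(x_t)=S(y)\supset P$ for $t>0$.

*A generic family.* Put $\Phi_x(v)=(p_{x,v}(\omega_j))_{j\le m}$. We claim that for generic $\omega_j$:

1. $\Phi_x$ is injective on $V$ for every $x\in\mathcal X_3$.
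2. $\Phi_{x_t}$ is injective on $V_P$ for every $(y,P,t)\in\mathcal T_1\cup\mathcal T_2$.

The sets $\mathcal X_3,\mathcal T_2,\mathcal T_1$ have dimensions $3n-6$, $3n-3$ and $3n-1$. All $O(3)$-orbits in them have dimension three. The corresponding cones of polynomials $p_{x,v}$ therefore have dimensions at most

$$3n-9+(2\lambda+1),\qquad 3n-6+\dim V_{\rm plane},\qquad 3n-4+\dim V_{\rm line}.$$

The pair $(\dim V_{\rm plane},\dim V_{\rm line})$ is $(\lambda+1,1)$ in the proper case and $(\lambda,0)$ in the pseudo case. For high types, all three bounds are at most $m$. The claim follows from Lemmas 6 and 7.

*Transport.* Successively for $k=3,2,1$, we construct a continuous map $\Psi:\mathcal X_k\to\mathrm{Hom}(V,\mathbb R^m)$ such that:

- (i) $\Psi(Qx)\,Q=\Psi(x)$;
- (ii) $\Psi(x)$ is injective on $V_{S(x)}$;
- (iii) $\Psi(x)=\Phi_x$ on $V_{P'}$, for every subspace $P'$ on which $xx^T$ is the identity.

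On $\mathcal X_3$ take $\Psi=\Phi$. Suppose that $\Psi$ is defined on $\mathcal X_{k+1}$, and let $(y,P,t)\in\mathcal T_k$. Let $\Pi$ be the orthogonal projection onto $V_P$, and put $\phi(t)=\Phi_{x_t}\Pi$. By the claim, $\phi$ has constant rank. Its pseudoinverse $\phi^+$ is therefore continuous on $\mathcal T_k$, and $\phi^+\phi=\Pi$.

Let the $m\times m$ matrix $Z(t)$ solve

$$\dot Z=\dot\phi\,\phi^+Z,\qquad Z(1)=1 .$$

It is invertible, continuous on $\mathcal T_k$, and unchanged when $O(3)$ acts on the triple. Since $\phi$ solves the same linear equation, $Z(t)\phi(1)=\phi(t)$. Define

$$\Psi(x_t)=Z(t)\,\Psi(y)\,\big(\Pi+t(1-\Pi)\big).\tag{B1}$$

By (iii) for $y$, the right side agrees with $\Phi_{x_t}$ on $V_P$. At $t=1$ it equals $\Psi(y)$, and at $t=0$ it equals $\Phi_{x_0}\Pi=\Phi_{x_0}$. It thus depends only on $x_t$. Since $\mathcal T_k$ is compact, it defines a continuous extension of $\Psi$ to $\mathcal X_k$.

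Property (i) is inherited. Property (iii) holds because $P'\subset P$ when $t<1$. Property (ii) holds at $t=0$ by the claim. For $t>0$ it holds because the last factor in (B1) is invertible and preserves $V_{S(y)}\supset V_P$.

Finally, put $B(x)=\|x\|\,\Psi(x/\|x\|)^T$, using the operator norm, and $B(0)=0$. The $m$ columns of $B$ form a complete family. ∎

## Appendix C: Explicit families for the low types

We prove the upper bounds in Proposition 3, and the equality for vectors. Put $q(t)=\sum_it^{i-1}\boldsymbol r_i$. The values of this curve span $S(x)$.

**Type $1^+$.** The $n$ inputs are complete. Conversely, any complete family gives an odd map $u\mapsto(e_1\cdot B_j(e_1u^T))_j$ from $S^{n-1}$ to $\mathbb R^m\setminus0$. The Borsuk–Ulam theorem gives $m\ge n$.

**Type $1^-$.** Evaluate $q\times\dot q$, which has degree at most $2n-4$, at $2n-3$ distinct points. If $v\ne0$ is orthogonal to these values, the two components of $q$ orthogonal to $v$ have zero Wronskian. They are therefore linearly dependent, so $v$ is orthogonal to all cross products of vectors in $S(x)$. Lemma 6 gives $v\perp V_{S(x)}$.

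**Type $2^+$.** Take $B_j=q(t_j)^{\tilde\otimes2}$ at $2n-1$ distinct points. A traceless symmetric matrix $\kappa$ is orthogonal to all $B_j$ exactly when $q(t)^T\kappa\,q(t)\equiv0$.

For such a $\kappa$, the restriction to $S(x)$ cannot have rank one or two. Otherwise it would factor over $\mathbb C$ into nonzero linear forms, one of which would vanish on the whole curve and hence on $S(x)$. By Lemma 6, the $B_j$ span $V_{S(x)}$ when $\dim S(x)\le2$.

If $S(x)=\mathbb R^3$, every nonzero such $\kappa$ is invertible. Since $\det$ is an odd function, these matrices form a space of dimension at most one. One more tensor covers this direction. Let $D\in V\otimes V$ be the adjugate of the operator $\sum_jB_j\otimes B_j$ on $V$. Let $\mu:V\otimes V\to V$ send $\alpha\otimes\beta$ to the symmetric traceless part of the matrix product $\alpha\beta$. Put

$$B_{2n}=D\,\mu(D).$$

This is an equivariant polynomial. If a direction $\kappa\neq0$ is missing, then $D=c\,\kappa\otimes\kappa$ with $c>0$, and

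$$B_{2n}=c^2\,\mathrm{tr}(\kappa^3)\,\kappa=3c^2\det(\kappa)\,\kappa\ne0 .\qquad∎$$

## Appendix D: Exact lower bounds

### D.1 The obstruction

Let $\chi_1,\chi_2,\chi_3$ be the coordinate characters of the diagonal subgroup $\{\pm1\}^3\subset O(3)$. Put

$$a=\lceil\lambda/2\rceil,\qquad b=2\lambda+1-3a .$$

The monomials of degree $\lambda$ that have degree at most one in $q_3$ form a basis modulo $|q|^2$. Counting their parities, and multiplying by $\chi_1\chi_2\chi_3$ for pseudotensors, gives

$$V=\begin{cases}a(\chi_1\chi_2+\chi_2\chi_3+\chi_1\chi_3)+b\cdot1,&\text{even types},\\ a(\chi_1+\chi_2+\chi_3)+b\,\chi_1\chi_2\chi_3,&\text{odd types}.\end{cases}\tag{D1}$$

We work modulo two and use the standard properties of Stiefel–Whitney classes [17]. The cohomology of $(\mathbb{RP}^{n-1})^3$ is $\mathbb F_2[t_1,t_2,t_3]/(t_1^n,t_2^n,t_3^n)$. The flag manifold $\mathcal F=\mathcal X_3/\{\pm1\}^3$ is cut out of it transversally by the three inner products of distinct rows. Its Poincaré dual is therefore

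$$\Delta=(t_1+t_2)(t_2+t_3)(t_1+t_3).$$

A subrepresentation $U\subset V$ of the diagonal group defines a bundle over $\mathcal F$. Its total class $w$ has one factor $1+\sum_{i\in J}t_i$ for each character $\prod_{i\in J}\chi_i$ in $U$.

A complete family embeds this bundle in the trivial bundle of rank $m$, through $v\mapsto B(x)^Tv$. The complement has total class $w^{-1}$, which must vanish above degree $m-\dim U$. A class that vanishes on $\mathcal F$ has zero product with $\Delta$. We obtain the following criterion.

> If $\Delta w^{-1}$ contains a monomial of degree $j+3$ with all exponents below $n$, then $m\ge\dim U+j$.

Let $I(n)$ be the coefficient of $t_1^{n-1}t_2^{n-2}t_3^{n-3}$ in $\Delta w^{-1}$. If $I(n)=1$, then $m\ge\dim U+3n-9$. We take $U=V$ unless stated otherwise, so that $I(n)=1$ gives $m\ge3n+2\lambda-8$.

### D.2 Even types

Here $w=g^a$, where

$$g=\prod_{i<j}(1+t_i+t_j)=1+u+\Delta,\qquad u=\sum_it_i^2+\sum_{i<j}t_it_j .$$

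**High types ($a\ge2$).** Let $n=R+3$ and $L=R/2$, so that $L\ge\max(4,a)$. Write

$$\Delta w^{-1}=(\Delta g^{L-a})\,(g^{-1})^L .$$

The second factor is $g^{-1}(t_1^L,t_2^L,t_3^L)$. The first has degree at most $2L-2$ in each variable. The only monomials of the first factor that can contribute to $I(n)$ are thus $t_1^2t_2\prod_it_i^{L\epsilon_i}$, with $\epsilon\in\{0,1\}^3$. Each is paired with the coefficient of $\prod_it_i^{2-\epsilon_i}$ in $g^{-1}$.

In degrees $3,4,5,6$, the series $g^{-1}$ equals $\Delta$, $u^2$, $0$ and $u^3+\Delta^2$. The paired coefficient is therefore zero for $\epsilon\ne0$, and one for $\epsilon=0$. Since $t_1^2t_2$ has coefficient one in the first factor, $I(n)=1$.

**Low types ($a=1$).** By partial fractions, the part of $\Delta g^{-1}$ of degree $j+3$ is $\sum_{i<l}(t_i+t_l)^{j+3}$. For $n=2^k+1$ and $j=2n-6$, it contains $t_1^{n-1}t_2^{n-2}$. This gives $N(n,1^-)\ge2n-3$ and $N(n,2^+)\ge2n-1$.

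### D.3 Odd types

Put $X_i=1+t_i$ and $s=X_1+X_2+X_3$, so that $w=(X_1X_2X_3)^as^b$. For $e\in\mathbb Z^3$ let $\mathcal A_e=\det(X_i^{e_j})$. Then $\Delta=\mathcal A_{(2,1,0)}$, and the coefficient of $t_1^{n-1}t_2^{n-2}t_3^{n-3}$ in $\mathcal A_e$ is

$$d_n(e)=\det\left[\binom{e_j}{n-i}\right]_{i,j=1}^3 .$$

Modulo two, $d_n(e)$ depends only on $e$ modulo any power of two that is at least $n$. It vanishes if $0\le e_j<n-3$ for some $j$. We also have

$$d_n(n-2,n-3,-1)=1,\qquad d_n(-1,-2,-3)=1 .\tag{D2}$$

The first matrix is triangular after reordering. Up to signs, the second lists the polynomials $1$, $l+1$, $\binom{l+2}2$ at three consecutive integers $l$, and so has determinant $\pm1$.

**The bound $3n$ for $a\ge3$.** Take $U=3(\chi_1+\chi_2+\chi_3)$. Then $\Delta w^{-1}=\mathcal A_{(-1,-2,-3)}$, and (D2) gives $m\ge9+(3n-9)=3n$.

**Equality for $\lambda\ge4$.** Let $n=4q+3$, and write $b=4b'-b_0$ with $0\le b_0\le3$. For $b_0=0,1,2,3$, the product $\Delta s^{b_0}$ equals, respectively,

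$$\mathcal A_{(2,1,0)},\qquad\mathcal A_{(3,1,0)},\qquad\mathcal A_{(3,2,0)}+\mathcal A_{(4,1,0)},\qquad\mathcal A_{(3,2,1)}+\mathcal A_{(5,1,0)} .$$

Consider one term $\mathcal A_\rho$, multiplied by $(X_1X_2X_3)^{-a}(s^{-b'})^4$. Put $A_i=\lceil(a-\rho_i)/4\rceil$. We use the identity $(1+t)^e=(1+t)^{e\bmod4}(1+t^4)^{\lfloor e/4\rfloor}$ and the symmetry of $s$. They show that this term contributes to $I(n)$ the product

$$\frac12\prod_{i<j}(\rho_i-\rho_j)\ \cdot\ [t_1^qt_2^qt_3^q]\;X_1^{-A_1}X_2^{-A_2}X_3^{-A_3}s^{-b'} .$$

The first factor is $d_3(\rho_1-a,\rho_2-a,\rho_3-a)$. It is even for $(4,1,0)$ and $(5,1,0)$, and odd for the other four triples. Exactly one term thus remains.

For that term $A_1\le A_2\le A_3\le A_1+1$, so the value $A=A_2$ occurs twice. Call the remaining value $A'\ge0$, and assign it to $X_3$. We have $A\ge1$, because either $a\ge3>\rho_2$, or $(a,b)=(2,3)$ and $\rho_2=1$.

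The difference $s^{-b'}-X_3^{-b'}$ is $t_1+t_2$ times a series symmetric in $t_1,t_2$. Modulo two, such a product has no monomial with equal exponents in $t_1$ and $t_2$. This remains true after multiplication by $(X_1X_2)^{-A}X_3^{-A'}$. We may therefore replace $s$ by $X_3$, and obtain

$$I(4q+3)=\binom{q+A-1}{A-1}\binom{q+A'+b'-1}{A'+b'-1}\pmod 2 .$$

Both lower indices are nonnegative. Since $a+b\le\lambda+1$, they are at most $(\lambda+3)/4<R/4$. If $R/4$ divides $q$, Lucas's theorem gives $I(n)=1$.

**The types $4^-$, $2^-$ and $3^+$.** Let $L$ be the power of two with $L<n\le2L$. Then $s^{2L}=1$ in cohomology, so

$$I(n)=\sum_{\ell_1>\ell_2>\ell_3\ge0}c_\ell\;d_n(\ell_1-a,\ell_2-a,\ell_3-a),$$

where $c_\ell$ is the coefficient of $X^\ell$ in $\Delta s^{2L-b}$. A contributing triple has sum $2L-b+3$, and each of its entries is either below $a$ or at least $n-3+a$.

- For $4^-$ we have $(a,b)=(2,3)$, and $n$ is arbitrary. The only triple is $(2L-1,1,0)$, and it has $c_\ell=1$.
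- For $2^-$ we have $(a,b)=(1,2)$ and $n=L+2$. The only triple is $(L+1,L,0)$, and it has $c_\ell=\binom{2L-1}{L}=1$.
- For $3^+$ we have $(a,b)=(2,1)$ and $n=L+1$. There are three triples. The triple $(2L+1,1,0)$ gives two equal columns in $d_n$. The triple $(L+2,L,0)$ has $c_\ell=\binom{2L}{L-1}=0$. The triple $(L+1,L,1)$ has $c_\ell=\binom{2L+1}{L}+\binom{2L-1}{L}=1$.

In each case (D2) gives $I(n)=1$. This proves Proposition 2(b) and the bound $3n$ in Proposition 2(c). ∎

## Appendix E: Lower bounds for every $n$

We adapt the Euler-class method used by Astey, Davis, and Song and Wilson for real projective spaces [18].

### E.1 A Borsuk–Ulam estimate

Let $r\in\{2,3\}$. Let $H=\{\pm1\}^r$ have coordinate characters $\chi_i$, and put $\chi=\prod_i\chi_i$. Consider the join

$$Y=\big(S^{d_1-1}\times\dots\times S^{d_r-1}\big)*S^{d_0-1},$$

where $H$ acts on the $i$-th sphere through $\chi_i$ and on the last one through $\chi$. We allow $d_0=0$, and put $d=d_0+\dots+d_r$.

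**Lemma 8.** *There is an absolute constant $C$ with the following property. Suppose that $d_1,\dots,d_r\ge C\log d$. Let $F:Y\to\mathbb R^m$ be continuous and transform by $\chi$. Let $\varphi_1,\dots,\varphi_k$, with $k\le3$, be continuous real functions, each transforming by a nontrivial character. If $F$ and the $\varphi_j$ have no common zero, then $m\ge d-C\log d$.*

We use the following standard facts about Morava $E$-theory of height $r$ at the prime $2$. It is an even periodic, complex oriented theory, and we write $[2](z)$ for the doubling series of its formal group law.

1. We have $E^0(BH)=E^0[[z_1,\dots,z_r]]/([2](z_i))$, where $z_i$ is the Euler class of $\chi_i\otimes\mathbb C$. The Euler class of a product of characters is the formal sum of their Euler classes [19].
2. We have $E^*(\mathbb{RP}^{2p-2})=E^*[z]/([2](z),z^p)$, which has projective dimension at most one over $E^*$. For a product of this space with a finite complex, the Künneth map is thus injective, with cokernel a $\mathrm{Tor}_1$ group shifted by one degree [20].
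3. The ring $E^0(BH)$ maps to Drinfeld's ring $\mathcal D$ of level structures. This is a regular local ring of characteristic zero and residue characteristic two, in which $z_1,\dots,z_r$ form a regular system of parameters [21].

*Proof.* The associated graded ring of $\mathcal D$ is a polynomial ring on the $z_i$. Let $\delta$ be the initial form of $2$, and let $\kappa\ge1$ be its degree. Let $L$ be the least power of two greater than $3+\kappa r(1+\log_2d)$. For $1\le i\le r$ put

$$c_i=\lfloor d_i/2L\rfloor-1,\qquad p_i=L(c_i+1).$$

For $C$ large, all $c_i$ are nonnegative. Put also $M=L\sum_ic_i$ and $p_0=\lfloor d_0/2\rfloor$. Since $2(p_0+M)\ge d-1-4rL$, it suffices to rule out $m\le2(p_0+M)$. Assume that this inequality holds.

*Reduction to algebra.* Restrict to $Y'=X*S^{2p_0-1}$, where $X=\prod_iS^{2p_i-2}$. We claim that the kernel of $E^0(BH)\to E^0(X/H)$ is $J=(z_1^{p_1},\dots,z_r^{p_r})$. For two factors, fact 2 identifies the tensor product of the cohomologies with the even part of the cohomology of the product. This part is a direct summand, so fact 2 gives injectivity for three factors as well. The claim follows from fact 1.

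Let $e$ be the Euler class of $\chi\otimes\mathbb C$. The space $Y'$ is the boundary of the product of the cone on $X$ with the disc in $p_0(\chi\otimes\mathbb C)$. By the Thom isomorphism, the kernel of the map from $E^0(BH)$ to the Borel cohomology of $Y'$ is $e^{p_0}J$.

The map $(F,\varphi)$ is a nowhere zero section of a sum of complex line bundles: $p_0+M$ copies of $\chi\otimes\mathbb C$, and $k$ further bundles with Euler classes $e_1,\dots,e_k$. Its Euler class vanishes, so $e^{p_0+M}\prod_je_j\in e^{p_0}J$. Cancelling in the domain $\mathcal D$ gives

$$e^M\prod_je_j\in J\mathcal D .\tag{E1}$$

*The leading term.* Write $e=\sum_iy_i$, where $y_i$ is $z_i$ times a unit with residue one. Modulo $J\mathcal D$, the power $e^M$ is the sum of the terms $\binom M\beta y^\beta$ with $\beta_i<p_i$ for all $i$. The $2$-adic valuation of the multinomial coefficient is $\sum_i\alpha(\beta_i)-\alpha(M)$, where $\alpha$ counts binary ones.

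This valuation has a unique minimum at $\beta=Lc$. To see this, write $\beta_i=L(c_i-h_i)+\rho_i$, with $h_i\ge0$ and $0\le\rho_i<L$. Then $\sum_i\rho_i=Lh$, where $h=\sum_ih_i$. If $h=0$, then $\beta=Lc$. Otherwise at least $h+1$ of the $\rho_i$ are nonzero. Since $\alpha(c_i-h_i)\ge\alpha(c_i)-h_i$, we get $\sum_i\alpha(\beta_i)\ge\sum_i\alpha(c_i)+1$.

The minimum $\nu$ is at most $r(1+\log_2d)$. The left side of (E1) is therefore congruent to an element whose initial form is $\delta^\nu z^{Lc}$ times $k$ nonzero linear forms. This form is nonzero, and its degree in $z_i$ is at most $Lc_i+\kappa\nu+3<p_i$.

However, the $z_i^{p_i}$ form a regular sequence in the graded ring. They therefore generate the ideal of initial forms of $J\mathcal D$. This contradicts (E1). ∎

### E.2 The logarithmic bounds in Propositions 2 and 3

Let $B$ be complete, and let $u_1,u_2,u_3\in\mathbb R^n$ be the rows of $x$. We apply Lemma 8 to $F=B(x)^Tv$, which is nonzero whenever $0\ne v\in V_{S(x)}$. Small values of $n$ are covered by enlarging $C$.

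**Odd high types.** By (D1), there is $v\ne0$ of character $\chi_1\chi_2\chi_3$. Let each $u_i$ range over $S^{n-1}$, and let the $\varphi_j$ be the three inner products of distinct rows. Where these vanish, $S(x)=\mathbb R^3$, so $F\neq0$. The lemma applies with $d=3n$.

**Types $1^-$ and $2^+$.** Take $v\ne0$ of character $\chi_1\chi_2$. Let $u_1,u_2\in S^{n-1}$, $u_3=0$ and $\varphi=u_1\cdot u_2$. Where $\varphi=0$, the space $S(x)$ is the horizontal plane, and $v\in V_{S(x)}$. The lemma applies with $d=2n$.

**Even high types.** Let $U=a(\chi_1\chi_3+\chi_2\chi_3)$, with $a\ge2$. This is the $(-1)$-eigenspace of $\mathrm{diag}(1,1,-1)$. It is preserved by rotations about $e_3$, and $\mathrm{diag}(-1,-1,1)$ acts on it as $-1$.

Let $(u_1,u_2)\in S^{2n-1}$ and $u_3\in S^{n-1}$. The Gram matrix $\Gamma$ of $(u_1,u_2)$ ranges over a two-dimensional disc, whose boundary consists of the matrices of rank one. Over the boundary circle, the spaces $U\cap V_{\mathrm{im}\,\Gamma+\mathbb Re_3}$ form a bundle of rank $a\ge2$. This bundle has a nowhere zero section $v(\Gamma)$. Since $\dim U\ge4$, the section extends to a map from the disc to $U\setminus0$.

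The map $F=B(x)^Tv(\Gamma)$ is odd in $(u_1,u_2)$ and in $u_3$. Take $\varphi=(u_1\cdot u_3,\,u_2\cdot u_3)$. Where $\varphi=0$ we have $S(x)=\mathrm{im}\,\Gamma+\mathbb Re_3$, so $F\ne0$. The lemma applies with $r=2$ and $d=3n$. ∎

## Appendix F: On permutation-invariant families

**Proof of the upper bound in Proposition 5.** Let $P_x$ be the group of all $Q\in O(3)$ such that $Qx$ is a column permutation of $x$. Let $\Sigma$ consist of the pairs $(x,v)$ in which $x$ is upper triangular and $v$ is a unit tensor fixed by $P_x$. This set is semialgebraic, of dimension at most $3n-3+2\lambda<m$. By Lemma 7 and equivariance, it suffices to show that $\langle v,B(x;\theta)\rangle$ is not identically zero in $\theta$.

Choose $J$ such that the columns of $x_J$ span $S(x)$. Since $v\in V_{S(x)}$, Lemma 6 gives an $\omega$ with $\gamma=\langle v,K_{x_J}(\omega)\rangle\ne0$.

Suppose that $h_I=h_J$ as polynomials in $(\eta,\xi)$. Unique factorization gives a permutation $\pi$ such that

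$$|\boldsymbol r_{\pi(l)}-x_I\xi|^2=|\boldsymbol r_l-x_J\xi|^2\qquad\text{for all }l,\xi .$$

Comparing quadratic parts shows that $x_I=Qx_J$ for some $Q\in O(3)$. Choosing $\xi$ with $x_J\xi=\boldsymbol r_l$ then gives $\boldsymbol r_{\pi(l)}=Q\boldsymbol r_l$. Hence $Q\in P_x$, and $\langle v,K_{x_I}(\omega)\rangle=\gamma$.

Now choose $(\eta,\xi)$ at which distinct polynomials $h_I$ take distinct values. As a rational function of $\tau$, the sum $\langle v,B(x;\theta)\rangle$ has a pole at $h_J+\mathrm i$, because every term with that pole has numerator $\gamma$. It is therefore nonzero.

**Proof of the lower bounds.** A configuration with trivial point group gives $m\ge2\lambda+1$.

Next, let $H$ be generated by one reflection, or by two reflections in perpendicular planes. Put $k=\lfloor n/|H|\rfloor$, which we may assume to be at least two. Choose a configuration $x^0$ of distinct points made of $k$ free $H$-orbits and some fixed points, with different orbits at different distances from the origin.

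We can arrange that its point group is exactly $H$. For $|H|=2$, take pairs whose midpoints span the mirror plane. For $|H|=4$, take non-square rectangles that are not centered at the origin.

Identify $H$ with the stabilizer of $x^0$ in $O(3)\times S_n$. The displacements of $x^0$ contain $3k$ copies of the regular representation of $H$. The orbit of $x^0$ has dimension three, so every character occurs at least $3k-3$ times in its normal space $W$. By the slice theorem, for small $w\in W$ the stabilizer of $x^0+w$ equals the stabilizer of $w$ in $H$.

Reflections are conjugate and generate $O(3)$, so $H$ acts nontrivially on $V$. Choose $v\ne0$ of a nontrivial character $\chi$. For a complete family, the map $F(w)=B(x^0+w)^Tv$ transforms by $\chi$. It is nonzero whenever the stabilizer of $w$ lies in $\ker\chi$.

If $|H|=2$, then $F$ is odd and nonzero on a small sphere in the isotypic component $W_\chi$. The Borsuk–Ulam theorem gives $m\ge3\lfloor n/2\rfloor-3$.

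If $|H|=4$, write $\chi=\chi_1\chi_2$ in terms of the other two nontrivial characters. Then $F$ is nonzero on the join of small spheres

$$\big(S(W_{\chi_1})\times S(W_{\chi_2})\big)*S(W_\chi)\subset W .$$

Lemma 8, with $9k-9\le d\le3n$, gives $m\ge\frac94n-C\log n$. ∎
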